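\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\OO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\MM}{\mathcal M}
\newcommand{\fs}{\mathfrak s}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Insensitizing Gradient Observations with Variable Coefficients: Existence under Locally Isotropic Diffusion, and Counterexamples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
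\maketitle

\begin{abstract}
We study insensitizing controls for linear parabolic systems, with or without multiplicative noise, when the controls act inside the region where the gradient of each component is observed. The coefficients are nonrandom, and the lower-order ones are bounded and measurable. Each equation has one localized drift control, the diffusion is isotropic on one ball of the overlap, and the sources have the usual exponential decay at $t=0$. If the noise is absent, or scalar and constant in space, we prove a Fredholm alternative: the sources that can be insensitized form a closed subspace of finite codimension. The codimension is zero for nonresonant time-independent systems, and for the heat equation with any bounded time-independent potential. All sources can also be insensitized if the noise matrix is continuous and, at some time, has no eigenvalue that is constant in space.

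We then give three counterexamples. Inside any gradient observation region there are control regions for which a smooth time-dependent potential prevents even approximate insensitization. This answers negatively a question of Boulite, Elgrou and Rhandi. For a smooth anisotropic diffusion in a disc, the codimension can be infinite. Finally, for every smooth interior state observation region there are bounded time-independent lower-order coefficients for which no control outside that region insensitizes, even approximately.
\end{abstract}

\section{Introduction and Main Results}

Fix $T>0$, a bounded connected smooth open set $G\subset\R^N$, $N\ge1$, and a nonempty open control region $G_0\subset G$. Write
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\partial G,\qquad \HH=L^2(G;\R^n),\qquad \VV=H^1_0(G;\R^n).
\]
The norm of $\HH$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes its inner product or the duality between $\VV'$ and $\VV$. Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. In particular, $\mathcal F_0$-measurable data are deterministic. The subscript $\mathcal F$ indicates adapted processes.

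Consider the operator
\[
Ly=\diag(\mathcal L_1,\dots,\mathcal L_n)y+\sum_{j=1}^NB_j\partial_jy+ay,\qquad \mathcal L_m=\nabla\cdot(\sigma^m(t,x)\nabla).
\]
The matrices $\sigma^m\in C^1([0,T];W^{2,\infty}(G;\R^{N\times N}))$ are symmetric and uniformly positive definite. The coefficients $a,B_j$ and the noise coefficient $b$ belong to $L^\infty(Q;\R^{n\times n})$. \emph{All coefficients are nonrandom.} The controlled system is
\begin{equation}\label{state}
\begin{cases}
dy=\big[Ly+\xi+\chi_{G_0}u\big]\,dt+by\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=\tau\widehat y_0&\text{in }G,
\end{cases}
\end{equation}
where $\xi,u\in L^2_{\mathcal F}(0,T;\HH)$. The case $b=0$ is included.

Let $S_0,S_1\in L^\infty(G;\R^{n\times n})$ be symmetric and nonnegative. The sentinel is
\begin{equation}\label{sentinel}
\Phi=\frac12\,\E\int_0^T\fs(y,y)\,dt,\qquad
\fs(\phi,\psi)=\int_G\Big(S_0\phi\cdot\psi+\sum_jS_1\partial_j\phi\cdot\partial_j\psi\Big)dx.
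\end{equation}
Let $\cS:\VV\to\VV'$ be the operator of the form $\fs$. For $n=1$, the \emph{standard sentinel} is given by $S_0=\chi_{\OO_1}$ and $S_1=\chi_{\OO_2}$, where $\OO_1,\OO_2\subset G$ are open and possibly empty. Thus the state is observed in $\OO_1$ and its gradient in $\OO_2$.

Following Lions \cite{Lions}, we say that a source $\xi$ \emph{can be insensitized} if some control $u$ gives
\[
\partial_\tau\Phi\big|_{\tau=0}=0\qquad\text{for every }\widehat y_0\in\HH .
\]
We use the customary source spaces
\[
\mathcal X_M=\Big\{\xi\in L^2_{\mathcal F}(0,T;\HH):\ \|\xi\|_M^2:=\E\iint_Qe^{M/t}|\xi|^2\,dx\,dt<\infty\Big\}.
\]

Boulite, Elgrou and Rhandi \cite{BER} construct insensitizing controls for two coupled stochastic equations when the control region meets the state observation region \emph{outside} the gradient observation region. They ask whether this condition can be removed \cite[Remark 1.2]{BER}. Our positive results concern controls acting inside the gradient observation region.

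\medskip\noindent\textbf{Assumption (H).} There is a ball $D\Subset G_0$ on which $S_1$ is a constant diagonal matrix with positive diagonal entries, and
\[
\sigma^m(t,x)=\kappa_m(t,x)I_N\quad\text{in }(0,T)\times D,\qquad 1\le m\le n,
\]
for some scalar functions $\kappa_m$.
\medskip

For the standard sentinel, (H) reduces to $G_0\cap\OO_2\ne\emptyset$ if the diffusion is isotropic, and in particular if $N=1$.

\begin{thm}[Fredholm alternative]\label{T1}
Assume \textup{(H)} and $b=b_0(t)I_n$, with $b_0$ scalar. There are $M,C>0$ such that the sources in $\mathcal X_M$ that can be insensitized form a closed subspace of finite codimension. Each of them has an insensitizing control with
\begin{equation}\label{cost}
\|u\|_{L^2_{\mathcal F}(0,T;\HH)}\le C\|\xi\|_M .
\end{equation}
\end{thm}

\begin{thm}[Existence for all sources]\label{T2}
Assume \textup{(H)} and one of the following conditions.
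\begin{enumerate}[\upshape(a)]
\item The coefficient $b$ is continuous on $\overline Q$, and for some $t_*\in(0,T)$ the matrices $b(t_*,x)$, $x\in G$, have no common complex eigenvalue.
\item The coefficients are time-independent, $b=b_0I_n$ is constant, and $z+z'+b_0^2\ne0$ for all Dirichlet eigenvalues $z,z'$ of $L$, equal or not.
\item The coefficients are time-independent, $n=1$, $b\in C(\overline G)$, and $L=\Delta+a$ in $D$.
\end{enumerate}
Then there are $M,C>0$ such that every $\xi\in\mathcal X_M$ can be insensitized by a control satisfying \eqref{cost}.
\end{thm}

For $n=1$, condition (a) says only that the continuous function $b$ is not a function of $t$ alone. Its variation may be arbitrarily small and far from the control and observation regions. The spectral condition in (b) holds if $L+b_0^2/2$ is exponentially stable. It also holds after replacing $a$ by $a+\nu I_n$, for all but countably many $\nu\in\R$.

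The remaining theorems concern $n=1$, $b=0$ and the standard sentinel. We say that there is an \emph{uncontrollable direction} if there are $\xi\in C_c^\infty(Q)$ and $\widehat y_0\in\HH$ such that $\partial_\tau\Phi|_{\tau=0}=1$ for every $u$, even when an arbitrary control is added to the diffusion term. In that case approximate insensitization fails as well.

\begin{thm}[The obstruction occurs]\label{T3}
Assume $G_0\Subset\OO_2$ and $\overline{G_0}\cap\partial\OO_1=\emptyset$. There is $a\in C^\infty(\overline Q)$ such that $L=\Delta+a$ has an uncontrollable direction.
\end{thm}

\begin{thm}[Isotropy cannot be dropped]\label{T4}
Let $G=\OO_2=B(0,4)\subset\R^2$, $G_0=B(0,1)$ and $\OO_1=\emptyset$. There is a smooth, symmetric, uniformly positive definite matrix $\sigma(x)$ such that, for $L=\nabla\cdot(\sigma\nabla)$, the sources in $L^2((T/3,T/2)\times G)$ that can be insensitized have infinite codimension in that space.
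\end{thm}

\begin{thm}[Overlap is necessary]\label{T5}
Let $\OO_1\Subset G$ be nonempty with smooth boundary, $\OO_2=\emptyset$, and $G_0=G\setminus\overline{\OO_1}$. There are bounded time-independent coefficients $a,B$ such that $L=\Delta+B\cdot\nabla+a$ has an uncontrollable direction for every $T>0$.
\end{thm}

For state observations, the condition $G_0\cap\OO_1\neq\emptyset$ has been standard since Bodart and Fabre \cite{BF} and de Teresa \cite{dT}. In the deterministic case it is sufficient for all bounded lower-order coefficients \cite{BGP}. Kavian and de Teresa \cite{KdT} showed that the heat equation can be approximately insensitized without it. Theorem~\ref{T5} shows that, for smooth interior observation regions, overlap is also necessary if the conclusion is to hold for all such coefficients.

Gradient observations were treated by Guerrero \cite{Gue}, for constant coefficients and $G_0\cap\OO_2\ne\emptyset$; see \cite{MSC} for a related problem with dynamic boundary conditions. The difficulty is that the control sees only $\cS q$, essentially the Laplacian of the forward adjoint state $q$. With constant coefficients, $\Delta q$ solves the same equation as $q$, and Guerrero's proof uses this. With variable coefficients there is no such equation. For the stochastic theory we refer to \cite{YS,Liu,BER}; the results of \cite{BER} use additional controls in the diffusion terms on all of $G$.

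Our starting point is different. Under (H), the observed quantity $\cS q$ contains the whole second-order part of the equation for $q$ in $D$. Modulo the observation, $q$ therefore solves a first-order equation there, which does not permit arbitrarily fast decay. This gives a Carleman estimate whose only remainder is the value of $q$ at one positive time. We remove the remainder by compactness and uniqueness, a method used for null controllability in \cite{FLZ,Olive}.

The time-independent uniqueness proof borrows from \cite{KdT} the idea of separating the forward and backward parts of the adjoint state. A counterexample for \emph{first-order} couplings inside the control region is due to Duprez and Lissy \cite{DL}. Almost invisible eigenfunctions, which underlie Theorem~\ref{T4}, also cause the minimal control times of \cite{AKBGT}.

\begin{rmk}\label{answer}
Theorem~\ref{T3} answers the question of \cite{BER} negatively. In \cite[Theorem 1.1]{BER}, the sentinel involves only the second component $z$, and the drift control reaches $z$ through a term $a_{21}y$. Suppose that their condition (A1) fails, with $\emptyset\ne G_0\cap\OO_1\subset\OO_2$. Choose a ball $\widetilde G_0\Subset G_0\cap\OO_1$. Take $\mathcal L_1=\mathcal L_2=\Delta$ and $a_{21}=\chi_{\widetilde G_0}$, let $a_{22}$ be the potential of Theorem~\ref{T3} for $\widetilde G_0$, and let all other coefficients vanish. Their remaining hypotheses hold. But $a_{21}y$ acts as a control in $\widetilde G_0$, so their conclusion fails. Thus (A1) is necessary in every such geometry.

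When both components are observed, Theorems~\ref{T1} and~\ref{T2} apply to their system, under the stated hypotheses, with the intersection of the two control regions as $G_0$.
\end{rmk}

\begin{rmk}
In the geometry of Theorem~\ref{T3}, fix a scalar $b\in C(\overline Q)$. The conclusion of Theorem~\ref{T2} holds for all operators $\Delta+B\cdot\nabla+a$ if and only if $b$ depends on $x$. One implication is Theorem~\ref{T2}(a). The other follows from Theorem~\ref{T3} and Lemma~\ref{basic}(iii), after subtracting $b^2/2$ from the potential. In contrast, space-dependent noise can destroy null controllability by one drift control \cite{HL}.
\end{rmk}

\begin{rmk}
The positive results do not cover random coefficients or systems with fewer controls than equations. Nor do they cover noise matrices that satisfy neither (a) nor $b=b_0(t)I_n$.
\end{rmk}

Section~\ref{S2} introduces the adjoint system. Section~\ref{S3} proves the Carleman estimate, and Section~\ref{S4} the uniqueness and observability results. The five theorems are proved in Section~\ref{S5}.

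\section{From Insensitizing Control to Observability}\label{S2}

For $s\in[0,T)$ and $\phi\in L^2_{\mathcal F_s}(\Omega;\HH)$, consider on $(s,T)$, with Dirichlet conditions,
\begin{equation}\label{adj}
\begin{cases}
dq=Lq\,dt+bq\,dW(t),& q(s)=\phi,\\
dh=-\big[L^*h+b^\top H+\cS q\big]dt+H\,dW(t),& h(T)=0.
\end{cases}
\end{equation}
We write $q^{s,\phi},h^{s,\phi}$ when needed, and otherwise take $s=0$. The variational theory \cite{LZ} gives a unique solution, and
\begin{equation}\label{energy}
\E\|q(r)\|^2+\E\|h(r)\|^2+\E\int_t^T\|q\|_\VV^2\,dt'\le C\,\E\|q(t)\|^2,\qquad s\le t\le r\le T.
\end{equation}
Let $U(t,s)$ be the evolution operator of $q_t=Lq$. It is compact on $\HH$ for $t>s$. It is also injective: backward uniqueness holds for a symmetric coercive principal part that is $C^1$ in time, with a perturbation bounded from $\VV$ to $\HH$ \cite{LM}. We have
\begin{equation}\label{mild}
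q(t)=U(t,s)\phi+\int_s^tU(t,r)b(r)q(r)\,dW(r).
\end{equation}

\begin{prop}\label{dual}
If $dy=(Ly+f)\,dt+by\,dW$, $y(0)=0$ and $f\in L^2_{\mathcal F}(0,T;\HH)$, then for $t\le T$,
\begin{equation}\label{duality}
\E\int_0^t\fs(q,y)\,dr+\E\langle h(t),y(t)\rangle=\E\int_0^t\langle h,f\rangle\,dr.
\end{equation}
Consequently, with $q(0)=\widehat y_0$,
\begin{equation}\label{deriv}
\partial_\tau\Phi\big|_{\tau=0}=\E\iint_Qh\cdot(\xi+\chi_{G_0}u)\,dx\,dt.
\end{equation}
If $b=0$ and some solution of \eqref{adj} has $h\not\equiv0$ and $h=0$ in $(0,T)\times G_0$, there is an uncontrollable direction.
\end{prop}

\begin{proof}
In It\^o's formula for $\langle h,y\rangle$, the terms containing $L$ or $H$ cancel. This gives \eqref{duality}. Since $\partial_\tau y=q$, the case $t=T$ is \eqref{deriv}. A diffusion control $u'$ adds $\E\iint_Q H\cdot u'$ to \eqref{deriv}, and $H=0$ when $b=0$. For the last assertion, choose $\xi\in C_c^\infty(Q)$ with $\iint_Q h\cdot\xi=1$.
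\end{proof}

\begin{lm}\label{basic}
\begin{enumerate}[\upshape(i)]
\item For $t>s$, the map $\phi\mapsto q^{s,\phi}(t)$ is compact from $\HH$ to $L^2(\Omega;\HH)$.
\item Let $F$ be a bounded operator from $\HH$ to a Hilbert space. Consider one of the quantities $\E\|q(t)\|^2$, $\E\int_s^T\|Fq\|^2dr$ or $\E\int_s^T\|Fh\|^2dr$, and let $\Lambda(\phi)$ be its value for deterministic $\phi$. Its value for an $\mathcal F_s$-measurable $\phi$ is then $\E[\Lambda(\phi)]$.
\item Let $b=b_0(t)I_n$ and $Z(t)=\exp(\int_0^tb_0\,dW-\int_0^tb_0^2\,dr)$. Then $\E Z(t)^2=1$ and $(q,h)=Z(\widetilde q,\widetilde h)$, where
\begin{equation}\label{det}
\widetilde q_t=\widetilde L\widetilde q,\qquad -\widetilde h_t=\widetilde L^*\widetilde h+\cS\widetilde q,\qquad \widetilde h(T)=0,\qquad \widetilde L=L+b_0^2/2.
\end{equation}
\end{enumerate}
\end{lm}

\begin{proof}
(i) By \eqref{mild}, $\E\|q(t)\|^2\le\|U(t,s)\phi\|^2+C\int_s^t\E\|q\|^2dr$. If $\phi_j\rightharpoonup0$, then $\|U(t,s)\phi_j\|\to0$ boundedly for $t>s$. Gronwall's lemma and dominated convergence give the claim.

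(ii) For deterministic $\phi$, solve \eqref{adj} in the filtration of $W(\cdot)-W(s)$. By uniqueness, the solution is independent of $\mathcal F_s$. The claim follows for simple random variables, and then in general by \eqref{energy}.

(iii) Use $dZ=Z(b_0\,dW-\frac12b_0^2\,dt)$ and take $H=b_0h$.
\end{proof}

\section{A Global Carleman Estimate with a Remainder}\label{S3}

\subsection{Weight Functions and Known Estimates}

The following statement collects \cite[Theorem 1.1]{Liu} and the deterministic case of \cite[Theorem 3.1]{BBEM}; see also \cite[Section 3.1]{BER}.

\begin{lm}\label{known}
Let $\mathcal B\Subset G$ be a ball. There are a positive function $\alpha\in C^4(\overline G)$ and constants $C,\lambda_1$ with the following property. Put $\gamma=[t(T-t)]^{-1}$ and $\theta=e^{-\lambda\alpha\gamma}$, with $\lambda\ge\lambda_1$. Every scalar weak solution of $dz=(\mathcal L_mz+F_0)\,dt+F_1\,dW$, with Dirichlet conditions and square integrable adapted data, satisfies
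\[
\E\iint_Q\theta^2\big(\lambda^3\gamma^3z^2+\lambda\gamma|\nabla z|^2\big)
\le C\,\E\iint_Q\theta^2\big(\lambda^3\gamma^3\chi_{\mathcal B}z^2+F_0^2+\lambda^2\gamma^2|F_1|^2\big).
\]
The same inequality holds for the deterministic equation $z_t+\mathcal L_mz=F_0+\nabla\cdot F_1$.
\end{lm}

Summing over the components and taking $\lambda$ large absorbs all lower-order terms. Applied on an arbitrary time interval, this gives the following property.

\medskip\noindent\textbf{(UC)} A Dirichlet solution of $z_t=Lz$ or $-z_t=L^*z$ that vanishes on a ball throughout a time interval vanishes in $G$ throughout that interval.
\medskip

Assume (H) in the rest of this section and in Section~\ref{S4}. Take $\mathcal B\Subset D$ and fix $\lambda$ large. Solutions of \eqref{adj} then satisfy
\begin{equation}\label{carl}
\II(q):=\E\iint_Q\theta^2\big(\gamma^3|q|^2+\gamma|\nabla q|^2\big)\le C\,\E\int_0^T\!\!\int_{\mathcal B}\theta^2\gamma^3|q|^2.
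\end{equation}
Choose $M$ such that $e^{-M/t}\le C\theta^2\gamma^3$ for $t\le T/2$. By \eqref{energy},
\begin{equation}\label{hweight}
\E\iint_Qe^{-M/t}|h|^2\le C\,\II(q),\qquad \E\|q(s)\|^2\le C_s\,\II(q)\quad(0<s\le T).
\end{equation}
We write $\JJ(h)=\E\int_0^T\int_{G_0}|h|^2$.

\subsection{The Estimate inside the Gradient Observation Region}

Fix a nonnegative $\zeta\in C_c^\infty(D)$ equal to $1$ on $\mathcal B$, and put $\Theta=\zeta\theta^2\gamma$.

\begin{thm}\label{key}
There are $t_0\in(0,T)$ and $C>0$ such that every solution of \eqref{adj} satisfies
\begin{align}
\II(q)&\le C\Big|\E\int_0^{t_0}\fs(q,\Theta q)\,dt\Big|+C\,\E\|q(t_0)\|^2,\label{key1}\\
\II(q)&\le C\JJ(h)+C\,\E\|q(t_0)\|^2.\label{key2}
\end{align}
\end{thm}

\begin{proof}
\textbf{Step 1. An energy whose dissipation is the sentinel.}
In $(0,T)\times D$, put $\kappa=\diag(\kappa_m)$ and $R=S_1\kappa^{-1}$. The matrix $R$ is symmetric, uniformly positive definite and Lipschitz. Since $\Theta(0)=0$, It\^o's formula gives
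\begin{equation}\label{ito}
\E\langle\Theta Rq,q\rangle(t_0)=\E\int_0^{t_0}\Big[\langle(\Theta R)_tq,q\rangle+2\langle Lq,R\Theta q\rangle+\langle\Theta Rbq,bq\rangle\Big]dt.
\end{equation}
The last term is nonnegative. Since $R\kappa=S_1$,
\[
\kappa\partial_jq\cdot\partial_j(R\Theta q)=S_1\partial_jq\cdot\partial_j(\Theta q)+\Theta\,\kappa\partial_jq\cdot(\partial_jR)q.
\]
Hence
\begin{equation}\label{cancel}
\big|\langle Lq,R\Theta q\rangle+\fs(q,\Theta q)\big|\le C\int_G\Theta|q|\big(|q|+|\nabla q|\big)dx.
\end{equation}
No derivative of $\Theta$ appears on the right. This is where isotropy is used.

\textbf{Step 2. Absorption near $t=0$.}
For small $t$,
\[
\Theta_t=\zeta\theta^2(T-2t)\gamma^2(2\lambda\alpha\gamma-1)\ge c\,\zeta\theta^2\gamma^3.
\]
Also $\gamma^{-1}\le Tt_0$ on $(0,t_0)$, so
\[
\E\int_0^{t_0}\!\!\int_G\Theta|q|\big(|q|+|\nabla q|\big)\le Ct_0\,\II(q).
\]
With \eqref{ito} and \eqref{cancel}, this yields
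\[
\E\int_0^{t_0}\!\!\int_{\mathcal B}\theta^2\gamma^3|q|^2\le C\,\E\|q(t_0)\|^2+C\Big|\E\int_0^{t_0}\fs(q,\Theta q)\,dt\Big|+Ct_0\,\II(q),
\]
with $C$ independent of small $t_0$. The corresponding integral over $(t_0,T)$ is at most $C\,\E\|q(t_0)\|^2$, by \eqref{energy}. Insert both bounds in \eqref{carl} and fix $t_0$ small. This proves \eqref{key1}.

\textbf{Step 3. Passing from $q$ to $h$.}
The process $y=\Theta q$ solves $dy=(Ly+f)dt+by\,dW$ and $y(0)=0$, where
\[
f=\Theta_tq-[L,\Theta]q,\qquad |f|\le C\chi_D\theta^2\big(\gamma^3|q|+\gamma^2|\nabla q|\big).
\]
Since $\theta^2\gamma^3$ is bounded, $\E\iint_Q|f|^2\le C\II(q)$. By \eqref{duality} and \eqref{energy},
\[
\Big|\E\int_0^{t_0}\fs(q,\Theta q)\,dt\Big|\le C\JJ(h)^{1/2}\II(q)^{1/2}+C\,\E\|q(t_0)\|^2.
\]
Young's inequality and \eqref{key1} give \eqref{key2}.
\end{proof}

\section{Uniqueness and Observability Inequality}\label{S4}

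In $D$ we have $\cS=-S_1\Delta+S_0$. Thus $\cS\phi|_D\in H^{-2}(D)$ is defined for $\phi\in\HH$ and depends continuously on $\phi$. For $0\le s<T$, put
\begin{align*}
\mathcal K_s&=\{\phi\in\HH:\ \cS U(t,s)\phi=0\text{ in }D\text{ for all }t\in[s,T]\},\\
\MM_s&=\{\phi\in\HH:\ \cS q^{s,\phi}(t)=0\text{ in }D\text{ for all }t\in[s,T],\text{ a.s.}\}.
\end{align*}

\begin{lm}\label{finite}
The space $\mathcal K_s$ is finite-dimensional and contains $\MM_s$. If $\phi\in\HH$ and $h^{s,\phi}=0$ in $(s,T)\times G_0$, then $\phi\in\MM_s$.
\end{lm}

\begin{proof}
Apply \eqref{key1} on $(s,T)$ with $b=0$. For $q=U(\cdot,s)\phi$ with $\phi\in\mathcal K_s$, it gives $\II(q)\le C\|q(t_0)\|^2$, where $\II$ and $t_0$ now refer to $(s,T)$. The map $q\mapsto q(t_0)$ is compact for the norm $\II^{1/2}$, by \eqref{hweight} and the compactness of $U$. So the unit ball of $\mathcal K_s$ for this norm is precompact, and $\dim\mathcal K_s<\infty$.

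Taking expectations in \eqref{mild} gives $\MM_s\subset\mathcal K_s$. Finally, suppose $h=0$ in $G_0$. For each $\varphi\in C_c^\infty(D;\R^n)$, the martingale part and the drift of $\langle h,\varphi\rangle$ vanish. Hence $H=0$ in $D$, and then $\cS q=0$ in $D$.
\end{proof}

\subsection{Space-Dependent Noise}

\begin{prop}\label{noise}
Under condition \textup{(a)}, $\MM_s=\{0\}$ for all sufficiently small $s\ge0$.
\end{prop}

\begin{proof}
\textbf{Step 1. An interval of constant dimension.}
Let $\phi\in\MM_s$ and $s<t<T$. Lemma~\ref{basic}(ii), applied at time $t$ with $F\phi=\cS\phi|_D$, gives
\begin{equation}\label{flow}
q^{s,\phi}(t)\in\MM_t\quad\text{a.s.}
\end{equation}
Taking expectations, $U(t,s)\MM_s\subset\MM_t$. Since $U$ is injective, $\dim\MM_t$ is nondecreasing.

The times at which the matrices $b(t,\cdot)$ have a common eigenvalue form a closed set. So there is an interval $J=[t_1,t_2]\subset(0,T)$, with $t_1<t_2$, that avoids this set and on which $\dim\MM_t$ is constant. For $r\le t$ in $J$, we then have $\MM_t=U(t,r)\MM_r$.

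\textbf{Step 2. Invariance under $b$.}
Let $r\in[t_1,t_2)$ and $\phi\in\MM_r$. By \eqref{mild} and \eqref{flow},
\[
\E\big[(W(r+\varepsilon)-W(r))\,q^{r,\phi}(t_2)\big]=\int_r^{r+\varepsilon}U(t_2,t)b(t)U(t,r)\phi\,dt\in\MM_{t_2}.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $U(t_2,r)b(r)\phi\in U(t_2,r)\MM_r$. Therefore $b(r)\MM_r\subset\MM_r$.

\textbf{Step 3. Unique continuation at most times.}
Fix a ball $\mathcal B'\Subset G$. For $t\in J$, define
\[
\Pi(t):\MM_{t_1}\to H^{-1}(\mathcal B'),\qquad \Pi(t)\phi=U(t,t_1)\phi|_{\mathcal B'}.
\]
We claim that $\Pi(t)$ is injective on an open dense subset of $J$.

The map $\Pi$ is of class $H^1$ in $t$, and its domain is finite-dimensional. Every subinterval of $J$ contains a nondegenerate compact interval $J'$ on which the rank of $\Pi$ is constant. On $J'$, the nonzero singular values of $\Pi$ are bounded below. Since $L$ is local, $\Pi'(t)$ vanishes on $\ker\Pi(t)$ for almost every $t$. Hence
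\[
\|\Pi'(t)\phi\|_{H^{-1}}\le C\|\Pi'(t)\|\,\|\Pi(t)\phi\|_{H^{-1}}\quad\text{for a.e. }t\in J'.
\]
If $\Pi(t)\phi$ vanishes at one point of $J'$, Gronwall's lemma shows that it vanishes on all of $J'$. Then (UC) and the injectivity of $U$ give $\phi=0$. This proves the claim.

\textbf{Step 4. Conclusion.}
Apply Baire's theorem to a countable basis of balls. There is $t\in(t_1,t_2)$ such that no nonzero element of $\MM_t$, or of its complexification, vanishes on a ball.

Suppose $\MM_t\ne\{0\}$. By Step 2, there are $z\in\mathbb C$ and a nonzero $\phi$ in this complexification with $(b(t,x)-z)\phi(x)=0$ almost everywhere. Since $z$ is not a common eigenvalue, $b(t,x)-z$ is invertible on some ball. So $\phi$ vanishes on that ball, a contradiction. Thus $\MM_t=\{0\}$, and $\MM_s=\{0\}$ for all $s\le t$ by Step 1.
\end{proof}

\begin{prop}\label{obs}
Under condition \textup{(a)}, every solution of \eqref{adj} satisfies
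\[
\E\iint_Qe^{-M/t}|h|^2\,dx\,dt\le C\JJ(h).
\]
\end{prop}

\begin{proof}
Fix $s\in(0,t_0)$ with $\MM_s=\{0\}$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{ehr}
\E\|q^{s,\phi}(t_0)\|^2\le\varepsilon\|\phi\|^2+C_\varepsilon\,\E\int_s^T\!\!\int_{G_0}|h^{s,\phi}|^2,\qquad\phi\in\HH.
\end{equation}
Otherwise there are unit vectors $\phi_j$ for which the left side exceeds $\varepsilon$ and the last integral tends to zero. By Lemma~\ref{finite}, every weak limit point of $(\phi_j)$ is zero. This contradicts Lemma~\ref{basic}(i).

By Lemma~\ref{basic}(ii), \eqref{ehr} extends to the random datum $q(s)$. With \eqref{hweight}, we get
\[
\E\|q(t_0)\|^2\le\varepsilon C_s\II(q)+C_\varepsilon\JJ(h).
\]
For small $\varepsilon$, \eqref{key2} gives $\II(q)\le C\JJ(h)$. Now use \eqref{hweight} again.
\end{proof}

\subsection{Time-Independent Coefficients}

\begin{prop}\label{auto}
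Assume condition \textup{(b)}, or condition \textup{(c)} with $b$ constant. Let $(q,h)$ solve the deterministic system \eqref{det} on $[s,T]$ for every $s>0$. If $h=0$ in $(0,T)\times G_0$, then $h=0$.
\end{prop}

\begin{proof}
\textbf{Step 1. Both functions are exponential polynomials.}
We may assume $q\ne0$. Extend $q$ to $t>T$ by the analytic semigroup of $\widetilde L$. We have $\cS q(t)=0$ in $D$ for $t<T$, and hence for all $t>0$. So all the $q(t)$ lie in the space $\mathcal K_0$ associated with $\widetilde L$. Their span $\mathcal E$ is finite-dimensional by Lemma~\ref{finite}. It is invariant under $\widetilde L$, because $\widetilde Lq=q_t$.

Let $p$ be the minimal polynomial of $\widetilde L$ on $\mathcal E$, so that $p(\partial_t)q=0$. After mollification in time, $p(\partial_t)h$ is a weak solution of the homogeneous backward equation that vanishes in $G_0$. By (UC), $p(\partial_t)h=0$. Thus $q$ and $h$ are $\VV$-valued exponential polynomials whose exponents are eigenvalues of $\widetilde L$. They extend to solutions of the two equations for all real $t$.

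\textbf{Step 2. Condition (b).}
The equations give $(\partial_t+\partial_r)\langle h(t),q(r)\rangle=-\fs(q(t),q(r))$. Since $\fs$ is symmetric, the function
\[
F(t,r)=\langle h(t),q(r)\rangle-\langle h(r),q(t)\rangle
\]
satisfies $(\partial_t+\partial_r)F=0$. It is a finite sum of polynomials times $e^{zt+z'r}$, where $z,z'$ are eigenvalues of $\widetilde L$. By (b), $z+z'\ne0$, so $\partial_t+\partial_r$ is injective on such sums. Hence $F=0$. As $h(T)=0$,
\[
0=\partial_tF(T,T)=\langle h_t(T),q(T)\rangle=-\fs(q(T),q(T)).
\]
Since $\fs\ge0$, we get $\cS q(T)=0$, and so $h_t(T)=0$. The same argument now applies to $(q_t,h_t)$. By induction, all derivatives of $h$ vanish at $T$, and $h=0$.

\textbf{Step 3. Condition (c).}
For $\phi\in\mathcal E$ we have $\Delta\phi=S_1^{-1}S_0\phi$ in $D$. So $\widetilde L\phi=c(x)\phi$ in $D$, with $c$ real and bounded. Take an eigenfunction in the complexification of $\mathcal E$, with eigenvalue $z$. It is continuous in $D$, and by (UC) it is not identically zero there. Therefore $c=z$ almost everywhere on some ball.

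The solution $q_t-zq$ vanishes on that ball, hence everywhere by (UC). So $p(X)=X-z$ and $h(t)=e^{z(t-T)}h(T)=0$.
\end{proof}

\section{Proof of the Main Results}\label{S5}

\subsection{Existence of Insensitizing Controls}

\begin{proof}[Proof of Theorem~\ref{T1}]
Use Lemma~\ref{basic}(iii). Since $\E Z^2=1$, the estimates of Section~\ref{S3} hold for solutions of \eqref{det}, which we now denote by $(q,h)$. Let $\mathcal Y$ be the completion of the space of these solutions for the Hilbert norm $(\II(q)+\JJ(h))^{1/2}$. By \eqref{hweight} and \eqref{energy}, its elements solve \eqref{det} on each $[s,T]$ with $s>0$.

The map $(q,h)\mapsto q(t_0)=U(t_0,t_0/2)q(t_0/2)$, with $U$ associated with $\widetilde L$, is compact on $\mathcal Y$. By \eqref{key2} and Peetre's lemma, the bounded operator
\[
P:\mathcal Y\to L^2((0,T)\times G_0;\R^n),\qquad P(q,h)=h|_{G_0},
\]
has finite-dimensional kernel and closed range.

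For $\xi\in\mathcal X_M$, put $\ell_\xi(q,h)=\E\iint_QZ\xi\cdot h$. By \eqref{hweight}, $\|\ell_\xi\|_{\mathcal Y'}\le C\|\xi\|_M$. By \eqref{deriv} and density, $u$ insensitizes if and only if
\[
\ell_\xi(q,h)=-\E\int_0^T\!\!\int_{G_0}Zu\cdot h\qquad\text{for all }(q,h)\in\mathcal Y.
\]
This forces $\ell_\xi=0$ on $\ker P$, which is a finite set of continuous linear conditions on $\xi$. Conversely, if these conditions hold, the closed range theorem gives $v$ with $P^*v=-\ell_\xi$ and $\|v\|_{L^2}\le C\|\xi\|_M$. Then $u=Zv$ is the required control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Under (a), Proposition~\ref{obs} shows that $h|_{G_0}\mapsto-\E\iint_Q\xi\cdot h$ is a well-defined linear functional of norm at most $C\|\xi\|_M$ on a subspace of $L^2_{\mathcal F}(0,T;L^2(G_0;\R^n))$. Extend it to the whole space and represent it by $u$. By \eqref{deriv}, $u$ insensitizes. This also covers (c) when $b$ is not constant.

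In the remaining cases, Proposition~\ref{auto} gives $h=0$ for every $(q,h)\in\ker P$. So every $\ell_\xi$ vanishes on $\ker P$, and the previous proof applies.
\end{proof}

\subsection{A Potential that Hides the Adjoint State}

We first make $h$ very small near $G_0$. We then cut it off, and cancel the error by changing $q$.

\begin{proof}[Proof of Theorem~\ref{T3}]
\textbf{Step 1. A strongly damped solution.}
Choose an open set $\mathcal D$ with $G_0\Subset\mathcal D\Subset\OO_2\setminus\partial\OO_1$. The function $c=\chi_{\OO_1}$ is locally constant near $\overline{\mathcal D}$, and $\cS=c-\Delta$ there.

Choose $\phi\in C^\infty(\overline G)$, positive in $G$ and equal to the first Dirichlet eigenfunction near $\partial G$. In $\mathcal D$, require $\phi=e^{x_1}$ where $c=1$, and $\phi=C+x_1$ where $c=0$, with $C$ large. Then $\cS\phi=0$ in $\mathcal D$, and $a_0=-\Delta\phi/\phi$ is smooth on $\overline G$. Put $L_0=\Delta+a_0$ and $s=T-t$. For the potential $a_0-K$, a solution of \eqref{adj} is
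\[
q^K=e^{Ks}\phi,\qquad h^K=e^{Ks}\int_0^se^{-2Kr}e^{rL_0}\cS\phi\,dr.
\]
The function $e^{rL_0}\cS\phi$, extended by zero to $r<0$, solves a homogeneous parabolic equation in $\R\times\mathcal D$. It is therefore smooth there and flat at $r=0$. Hence $w^K=h^K/q^K$ and all its derivatives are $O(K^{-m})$ for every $m$ as $K\to\infty$, uniformly on compact subsets of $[0,T]\times\mathcal D$.

\textbf{Step 2. Reduction to a first-order equation.}
Take $\eta\in C_c^\infty(\mathcal D)$ equal to $1$ near $\overline{G_0}$, and put $g=(1-\eta)w^K$. In $\mathcal D$ we look for
\begin{equation}\label{ansatz}
q=q^Ke^v,\qquad h=q\,(v+g),\qquad a=(q_t-\Delta q)/q.
\end{equation}
The forward equation holds by the definition of $a$. Write $w=v+g$ and $\ell=\log\phi$. After division by $q$, the backward equation $h_s-\Delta h-ah=cq-\Delta q$ reads
\[
w_s+2(K+v_s)w-2\nabla(\ell+v)\cdot\nabla w-\Delta w=-\Delta v-|\nabla v|^2-2\nabla\ell\cdot\nabla v.
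\]
The terms $\Delta v$ cancel, and we obtain
\begin{equation}\label{HJ}
(1+2v+2g)v_s+2Kv-|\nabla v|^2-2\nabla g\cdot\nabla v=f,
\end{equation}
where $f=\Delta g+2\nabla\ell\cdot\nabla g-g_s-2Kg$. This last expression vanishes when $g$ is replaced by $w^K$. So $f$ is supported in $[0,T]\times\supp\nabla\eta$, and it is $O(K^{-m})$ with all its derivatives.

\textbf{Step 3. Solving \eqref{HJ}.}
Extend $f$ by zero. On the left of \eqref{HJ}, multiply $g$ by a cutoff in $C_c^\infty(\mathcal D)$ equal to $1$ near $\supp\eta$. We solve the resulting equation in $[0,T]\times\R^N$, with $v=0$ at $s=0$. For $v=K^{-2}\omega$, it becomes $\omega_s+2K\omega=F(s,x,\omega,\nabla\omega)$, where
\[
F(s,x,\omega,p)=\frac{K^2f+K^{-2}|p|^2+2\nabla g\cdot p+4K^{-1}\omega^2+4Kg\omega}{1+2K^{-2}\omega+2g}.
\]
As $K\to\infty$, $F$ tends to zero with all its derivatives, uniformly for $|\omega|,|p|\le1$. The characteristic system is
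\[
\dot x=-F_p,\qquad \dot\omega=-2K\omega+F-p\cdot F_p,\qquad \dot p=-2Kp+F_x+pF_\omega,
\]
with initial value $(x_0,0,0)$. In its integral form, the damping contributes only factors $e^{-2K(s-r)}\le1$. By Gronwall's lemma, $(x-x_0,\omega,p)$ and its first derivatives in $x_0$ tend to zero uniformly on $[0,T]\times\R^N$.

For large $K$, the map $x_0\mapsto x(s)$ is therefore a diffeomorphism, and the method of characteristics gives a smooth solution on $[0,T]$. Along characteristics that avoid $\supp\nabla\eta$, we have $\omega=0$ and $p=0$. So $v$ is supported in an arbitrarily small neighbourhood of $\supp\nabla\eta$. In particular, it solves the original equation \eqref{HJ} in $\mathcal D$.

\textbf{Step 4. Conclusion.}
Near $\partial\mathcal D$, the triple \eqref{ansatz} equals $(q^K,h^K,a_0-K)$. Extend it by these values. Then $a\in C^\infty(\overline Q)$ and $(q,h)$ solves \eqref{adj}. In $G_0$ we have $v=g=0$, so $h=0$ there.

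Finally, $\nabla q\ne0$ in $G_0\subset\OO_2$. Hence $\fs(q,q)>0$, so $\cS q\ne0$ and $h\not\equiv0$. Proposition~\ref{dual} completes the proof.
\end{proof}

\subsection{Anisotropic Diffusion}

\begin{proof}[Proof of Theorem~\ref{T4}]
Let $\mathcal W$ be the set of smooth functions $V(r)$ supported in $[1,3]$, with $|V|<1$ and $V(2)>1/4$. It is open in a Fr\'echet space, so it is a Baire space. In polar coordinates $(r,\vartheta)$, put
\[
L=\Delta+(1-V(r))\partial_\vartheta^2=\nabla\cdot(\sigma\nabla),\qquad\sigma=I+(1-V)\,x^\perp\otimes x^\perp .
\]
Here $\cS=-\Delta$. Write $p=r^{-2}-V>-1$. For an integer $k\geq1$, define $f$ and $g$ by
\begin{align*}
f''+f'/r&=k^2pf,&& f=r^k\text{ on }[0,1],\\
g''+g'/r&=k^2(p+2)g,&& g(4)=0,\quad g'(4)=-1.
\end{align*}
Then $g>0>g'$ on $(0,4)$. We will arrange that
\begin{equation}\label{two}
f(4)=0,\qquad J:=\int_1^3Vfg\,r\,dr=0.
\end{equation}

\textbf{Step 1. Consequence of \eqref{two}.}
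The function $\phi=f\cos k\vartheta$ satisfies $L\phi=-k^2\phi$ and $\cS\phi=k^2V\phi$. Let $w=(k^2-L)^{-1}\cS\phi=\omega(r)\cos k\vartheta$. Then $w\ne0$ and
\[
-\omega''-\omega'/r+k^2(p+2)\omega=k^2Vf.
\]
Multiplying by $rg$ and integrating over $(1,4)$ gives $\omega'(1)g(1)-\omega(1)g'(1)=k^2J=0$. On $[0,1]$, $\omega$ is a multiple of the positive increasing Bessel function $I_k(\sqrt2kr)$. So $w=0$ in $G_0$.

For $q=e^{-k^2t}\phi$, the backward state is
\[
h=e^{-k^2t}w-e^{-k^2T}e^{(T-t)L}w .
\]
Put $\mathcal Z=L^2((T/3,T/2)\times G)$. Since $e^{tL}$ is a contraction, for large $k$ we have
\begin{equation}\label{tiny}
\JJ(h)^{1/2}\le\sqrt T\,e^{-k^2T}\|w\|\le Ce^{-k^2T/2}\|h\|_{\mathcal Z}.
\end{equation}

\textbf{Step 2. A two-parameter perturbation.}
The functions $V_0\in\mathcal W$ that vanish on $[0,r_2]$, for some $r_2\in(1,2)$, are dense. Fix one, and take $r_1\in(1,r_2)$. Choose nonnegative $\eta_1\in C_c^\infty(1,r_1)$ and $\eta_2\in C_c^\infty(r_2,3)$ with $\eta_1\ne0$ and $\eta_2(2)>0$. Consider
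\[
V=V_0+\varepsilon\eta_1+\delta\eta_2,\qquad|\varepsilon|,|\delta|\le\delta_0,
\]
where $\delta_0>0$ is any number so small that $V\in\mathcal W$ and $p>0$ on $(0,r_2]$. We claim that, for every large $k$, some $(\varepsilon,\delta)$ satisfies \eqref{two}.

Let $\mu_j(\varepsilon,\delta)$ be the eigenvalues of $-\partial_r^2-r^{-1}\partial_r+k^2p$, for functions regular at $0$ and vanishing at $4$. They are continuous and nonincreasing in each parameter. By Dirichlet--Neumann bracketing, the number of negative eigenvalues is
\[
\frac k\pi\int_0^4\max(-p,0)^{1/2}dr+o(k).
\]
The integral is independent of $\varepsilon$ and strictly increasing in $\delta$. Compare the corners $(\delta_0,-\delta_0)$ and $(-\delta_0,\delta_0)$. For large $k$, we find an index $j$ with $\mu_j\ge0$ on the side $\delta=-\delta_0$ and $\mu_j<0$ on the side $\delta=\delta_0$.

\textbf{Step 3. The sign of $J$.}
Put $\rho=\sqrt{p+2}>1$, $E=f'^2+k^2\rho^2f^2$ and $Y=k\rho g-g'$. Direct differentiation gives, on $[1,3]$,
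\[
E'\le\big(2k(\rho-\rho^{-1})+C\big)E,\qquad Y'\le(-k\rho+C)Y.
\]
Hence $(\sqrt EY)(r)\le Ce^{-ck(r-r')}(\sqrt EY)(r')$ for $1\le r'\le r\le3$. Also $k^2|fg|\le\sqrt EY$.

On $[1,r_1]$ the reverse bound $\sqrt EY\le Ck^2fg$ holds. Indeed, $m=f'/f$ satisfies $m'=k^2p-m^2-m/r$ and $m(1)=k$, so $0<m\le Ck$ there. The function $\widetilde m=-g'/g$ satisfies $\widetilde m'=\widetilde m^2-\widetilde m/r-k^2\rho^2$. If it exceeded a large multiple of $k$ on $[1,r_1]$, it would blow up before $r=3$, which is impossible since $g>0$.

We conclude that, uniformly in the parameters,
\[
\max_{[r_2,3]}|fg|\le Ce^{-ck}\min_{[1,r_1]}fg.
\]
So, for large $k$, $J$ has the sign of $\varepsilon$ on the sides $\varepsilon=\pm\delta_0$. The Poincar\'e--Miranda theorem gives a common zero of $\mu_j$ and $J$. Since $\mu_j=0$ implies $f(4)=0$, the claim follows.

\textbf{Step 4. A category argument.}
Let $(e_i)$ be an orthonormal basis of $\mathcal Z$. Let $\mathcal W_l$ be the set of $V\in\mathcal W$ for which some solution of \eqref{adj} satisfies
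\[
\JJ(h)^{1/2}+\sum_{i\le l}|\langle h,e_i\rangle_{\mathcal Z}|<l^{-1}\|h\|_{\mathcal Z}.
\]
This set is open, by continuous dependence on the coefficients. It is dense by \eqref{tiny} and the claim, because unit vectors with angular factor $\cos k\vartheta$ tend weakly to zero as $k\to\infty$.

Take $V\in\bigcap_l\mathcal W_l$. There are solutions with $\|h_l\|_{\mathcal Z}=1$, $h_l\rightharpoonup0$ in $\mathcal Z$, and $\JJ(h_l)\to0$. Suppose that the sources that can be insensitized had a complement in $\mathcal Z$ spanned by $\xi_1,\dots,\xi_d$. Put
\[
\epsilon_l=\JJ(h_l)^{1/2}+\sum_i|\langle h_l,\xi_i\rangle_{\mathcal Z}|+l^{-1}\longrightarrow0.
\]
By \eqref{deriv}, $\langle h_l,\xi\rangle_{\mathcal Z}=O(\epsilon_l)$ for every $\xi\in\mathcal Z$. The uniform boundedness principle then bounds $h_l/\epsilon_l$ in $\mathcal Z$, a contradiction.
\end{proof}

\subsection{Disjoint Regions}

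The last construction uses a pair of opposite eigenvalues, the resonance excluded in condition (b).

\begin{proof}[Proof of Theorem~\ref{T5}]
Write $\OO=\OO_1$, and let $d$ be the distance to $\partial\OO\cup\partial G$.

\textbf{Step 1. A Morse function.}
There is $w\in C^\infty(\overline G)$ with the following properties:
\begin{itemize}
\item $w=-1+d^2$ near $\partial\OO$, $w=-1+d^2/3$ near $\partial G$, and $w>-1$ where $d>0$;
\item the critical points of $w$ in $\{d>0\}$ are nondegenerate, and $\Delta w+2w=0$ at each of them.
\end{itemize}
Start from a function with the first property, and perturb it away from $\{d=0\}$ to make its critical points in $\{d>0\}$ nondegenerate. They are then finite in number. By radial modifications in Morse charts, raise each local maximum above $0$ and lower each local minimum into $(-1,0)$.

Next, near each critical point, compose with a compactly supported diffeomorphism that fixes the point and multiplies the Hessian eigenvalues by prescribed positive numbers. This makes $\Delta w$ any negative number at a maximum, any positive number at a minimum, and any real number at a saddle. So the second property can be achieved.

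By Hadamard's lemma and a partition of unity, there is a smooth vector field $X$ in $\OO$ with $\Delta w+X\cdot\nabla w+2w=0$.

\textbf{Step 2. The coefficients in $\OO$.}
We construct $\phi>0$ and a bounded field $B$ such that
\begin{equation}\label{res}
\Delta w+(B+2\nabla\log\phi)\cdot\nabla w+2w=0,\qquad \nabla\cdot\big(\chi_\OO\,\phi^2(1+w)^2B\big)=0.
\end{equation}
Let $\OO'=\{x\in\OO:d>\delta\}$, with $\delta$ small. There is a positive $\mu\in C^\infty(\overline{\OO'})$ satisfying
\[
\nabla\cdot\big((1+w)^2(\nabla\mu-\mu X)\big)=0\ \text{ in }\OO',\qquad(\nabla\mu-\mu X)\cdot\nabla d=0\ \text{ on }\partial\OO'.
\]
Indeed, on each component this is the adjoint of a Neumann problem whose principal eigenfunction is $1$, and the Krein--Rutman theorem applies.

Extend $\mu$ to $\overline\OO$ by solving $\partial_d\log\mu=-(\Delta d+d)$ along the normals. On $\partial\OO'$ we have $X\cdot\nabla d=-(\Delta d+d)$, so the normal derivatives match and $\mu\in C^{1,1}(\overline\OO)$. Put $\phi=\sqrt\mu$. Put $B=X-\nabla\log\mu$ in $\OO'$ and $B=0$ in $\OO\setminus\OO'$. The first identity in \eqref{res} holds in $\OO$. The second holds in $G$, since the flux through $\partial\OO'$ vanishes.

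\textbf{Step 3. The coefficients outside $\OO$.}
Extend $\phi$ to a positive $C^{1,1}$ function on $G$ that equals $d$ near $\partial G$. In $G\setminus\overline\OO$, put
\[
F=\Delta w+2\nabla\log\phi\cdot\nabla w+2w,\qquad B=-F\,\nabla w/|\nabla w|^2.
\]
Step 1 gives $|F|\le C|\nabla w|$ away from $\partial G$. Near $\partial G$ we compute $F=\frac23d(\Delta d+d)$ and $B=-(\Delta d+d)\nabla d$. So $B$ is bounded and \eqref{res} holds in $G$.

Define $a=1-(\Delta\phi+B\cdot\nabla\phi)/\phi$. This function equals $2$ near $\partial G$, so it is bounded.

\textbf{Step 4. The adjoint solution.}
By construction, $L\phi=\phi$ and $L(\phi w)=-\phi w$. The function $\psi=\phi(1+w)$ vanishes with its gradient on $\partial\OO$, so $\Delta(\chi_\OO\psi)=\chi_\OO\Delta\psi$. The second identity in \eqref{res} gives $-\nabla\cdot(\chi_\OO\psi B)=\chi_\OO B\cdot\nabla\psi$. Therefore $L^*(\chi_\OO\psi)=\chi_\OO L\psi$.

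With $s=T-t$, put
\[
q=e^{-s}\phi+e^s\phi w=(\cosh s)\,\psi-(\sinh s)\,L\psi,\qquad h=(\sinh s)\,\chi_\OO\psi .
\]
Then $q_t=Lq$, $-h_t-L^*h=\chi_\OO q$ and $h(T)=0$. The function $h$ is nonzero and vanishes outside $\OO$. Proposition~\ref{dual} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKBGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, and L. de Teresa. New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence. \emph{J. Math. Anal. Appl.}, \textbf{444} (2016), 1071--1113.

\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou, and L. Maniar. Null controllability for stochastic parabolic equations coupled by first and zero order terms. \emph{Appl. Math. Optim.}, \textbf{91} (2025), 31.

\bibitem{BF} O. Bodart and C. Fabre. Controls insensitizing the norm of the solution of a semilinear heat equation. \emph{J. Math. Anal. Appl.}, \textbf{195} (1995), 658--683.

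\bibitem{BGP} O. Bodart, M. Gonz\'alez-Burgos, and R. P\'erez-Garc\'ia. Insensitizing controls for a heat equation with a nonlinear term involving the state and the gradient. \emph{Nonlinear Anal.}, \textbf{57} (2004), 687--711.

\bibitem{BER} S. Boulite, A. Elgrou, and A. Rhandi. Insensitizing control problems for coupled stochastic parabolic systems with state and gradient observations. arXiv:2609.02712 (2026).

\bibitem{DL} M. Duprez and P. Lissy. Positive and negative results on the internal controllability of parabolic equations coupled by zero and first order terms. arXiv:1701.05318 (2017).

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u, and E. Zuazua. Null controllability of linear heat and wave equations with nonlocal spatial terms. \emph{SIAM J. Control Optim.}, \textbf{54} (2016), 2009--2019.

\bibitem{Gue} S. Guerrero. Null controllability of some systems of two parabolic equations with one control force. \emph{SIAM J. Control Optim.}, \textbf{46} (2007), 379--394.

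\bibitem{HL} F. Huang and Z. Liu. A counterexample to single-control null controllability of stochastic heat equations. arXiv:2611.34337 (2026).

\bibitem{KdT} O. Kavian and L. de Teresa. Unique continuation principle for systems of parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, \textbf{16} (2010), 247--274.

\bibitem{Lions} J.-L. Lions. Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes. \emph{Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones}, M\'alaga (1989), 43--54.

\bibitem{LM} J.-L. Lions and B. Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, \textbf{8} (1960), 277--286.

\bibitem{Liu} X. Liu. Global Carleman estimate for stochastic parabolic equations, and its application. \emph{ESAIM Control Optim. Calc. Var.}, \textbf{20} (2014), 823--839.

\bibitem{LZ} Q. L\"u and X. Zhang. \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}. Springer, Cham, 2021.

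\bibitem{MSC} R. Morales, M. C. Santos, and N. Carre\~no. Insensitizing the tangential gradient for reaction--diffusion equations with dynamic boundary conditions. \emph{J. Optim. Theory Appl.}, \textbf{208} (2026), 55.

\bibitem{Olive} G. Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790 (2026).

\bibitem{dT} L. de Teresa. Insensitizing controls for a semilinear heat equation. \emph{Comm. Partial Differential Equations}, \textbf{25} (2000), 39--72.

\bibitem{YS} Y. Yan and F. Sun. Insensitizing controls for a forward stochastic heat equation. \emph{J. Math. Anal. Appl.}, \textbf{384} (2011), 138--150.

\end{thebibliography}
\end{document}
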